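# Exact Almost-Sure Rates via Hessian Estimation in Black-Box Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Using only noisy zeroth-order (ZO) queries, the Stein-type Newton recursion of Zhu (2021) locates a minimizer at rate $n^{-1/3}$ when the third derivative is $L$-Lipschitz. Recent work gives the best mean-square rate up to constant factors. We determine the best *almost-sure* rate together with its *constant*. For strongly convex losses with the same smoothness and noise variance $\sigma^2$, the optimal error in the maximum norm is
$$\mathsf C_\infty(H^*)\,L^{1/4}\,(2\sigma^2\log\log n/n)^{3/8},$$
where $\mathsf C_\infty(H^*)$ is the value of a deterministic design problem and $H^*$ is the Hessian at the minimizer. A second-order method comes arbitrarily close to this constant without knowing $H^*$. Conversely, every algorithm misses any smaller constant, with probability one, on some fixed loss. For Euclidean error we locate the worst-case constant within 9.1%. The theory covers every dimension, every smoothness order above two, and every tensor norm used to measure smoothness. We also extend the mean-square minimax rate from two tensor norms to all of them.

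**Keywords:** stochastic approximation; Hessian estimation; law of the iterated logarithm; optimal recovery; gradient-free methods

## 1 Introduction

Stochastic approximation (SA) is the usual tool for tuning a system whose performance can be measured, with error, but not differentiated. Let $\theta\in\mathbb R^d$ be the parameter and $\omega$ the randomness in a measurement. We look for
$$\theta^*=\arg\min_\theta f(\theta),\qquad f(\theta)=\mathbb E\,F(\theta,\omega),\tag{1}$$
from ZO queries $F(\theta,\omega)$. Write $g=\nabla f$, $H=\nabla^2f$ and $H^*=H(\theta^*)$. Second-order SA runs
$$\hat\theta_{k+1}=\hat\theta_k-a_kB_k^{-1}\hat g_k,\tag{2}$$
where $\hat g_k$ estimates the gradient and $B_k$ the Hessian.

Zhu (2021) obtains both estimates from Stein's identity with three queries. That paper assumes that the third derivative is Lipschitz in the Euclidean norm of its entries. It establishes almost-sure convergence, and asymptotic normality at a rate of at best $k^{-1/3}$. We ask how fast *any* method can converge under this smoothness.

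### 1.1 Why Study Almost-Sure Constants?

An experimenter has one loss and one run, and may stop at any time. A minimax bound in expectation does not describe this situation, because its hard loss changes with the budget. Moreover, a bound that holds up to constants cannot rank two methods with the same exponent. A sharp almost-sure constant addresses both points.

### 1.2 Perspectives on Queries and Algorithms

An *algorithm* draws a random seed and chooses each query point $x_n\in\mathbb R^d$ measurably from the seed and the earlier responses. After $n$ responses it reports an estimate $\tilde\theta_n$. It is given no horizon. Every query uses a fresh $\omega$, so we are in the uncontrolled-noise setting of Zhu (2021).

### 1.3 Prior Work on Rates Using ZO Queries

**Exponent.** For smoothness order $\beta$, the exponent $(\beta-1)/(2\beta)$ is classical (Fabian, 1967; Chen, 1988; Polyak and Tsybakov, 1990). Dippon (2003) proves normal limits for higher-order randomized differences. The simultaneous perturbation Newton method is due to Spall (2000), and Pachal et al. (2026) give versions with smaller bias and more queries.

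**Dimension and curvature.** Zhang et al. (2026) show that the upper bound of Akhavan et al. (2024) is sharp under operator-norm smoothness. Loginov et al. (2026) settle both the operator norm and the Euclidean (Hilbert–Schmidt) norm for all $\beta>2$, extending Yu et al. (2024). Under Zhu's smoothness their mean-square rate is $d^{5/4}n^{-3/4}$. Hong et al. (2026) find the dependence on $H^*$ when $\beta=3$. These results all concern expected error at a given budget, up to constant factors.

**Convergence notion.** Almost-sure rates are known for particular recursions (Ruppert, 1982; Mokkadem and Pelletier, 2007). We know of no sharp almost-sure constant over all algorithms for (1).

We borrow several ideas:

- Sharp constants come from optimal recovery (Micchelli and Rivlin, 1977; Korostelev, 1993; Donoho, 1994).
- Sequential testing has an iterated-logarithm cost (Farrell, 1964).
- Random perturbations at many scales give lower bounds for a single function (Antos et al., 2000).
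- A pilot stage, a Hessian-tuned design and a final Newton step are combined by Yu et al. (2024) and Hong et al. (2026).

### 1.4 Overview and Contribution

Sect. 2 defines the constant and the algorithms, Sect. 3 states the results, Sect. 4 gives examples, and Sect. 5 concludes. Proofs are in the appendix.

1) Theorem 3, the main result, gives the optimal almost-sure rate with its *exact* Hessian-dependent constant for maximum-norm error. For Euclidean error it gives the worst-case constant within a factor $2^{1/(2\beta)}$.

2) Theorem 4 finds the order of this constant in $d$, and the mean-square minimax rate, for *every* tensor norm. The rates of Zhang et al. (2026) and Loginov et al. (2026) are special cases.

3) Theorem 2 raises the rate in Zhu's normal limit from $k^{-1/3}$ to $k^{-3/8}$, still with *three* queries and *one* perturbation vector. This step uses classical tools and supplies our pilot.

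## 2 Motivation, Description, and Implementation

### 2.1 A Design Problem Motivates Our Constant

Fix an integer $\ell\ge2$ and $\alpha\in(0,1]$. Put
$$\beta=\ell+\alpha,\qquad \gamma=\frac1{2\beta},\qquad \tau=\frac{\beta-1}{\beta},\qquad m=\lfloor\ell/2\rfloor .$$
Identify a symmetric $\ell$-tensor with its homogeneous polynomial $T(x)$, so that $\nabla^\ell q(\theta)$ is $x\mapsto(x\cdot\nabla)^\ell q(\theta)$. A *tensor norm* is a norm satisfying
$$\|x_1^\ell\|_\star=1,\qquad \|T\circ A\|_\star\le\|A\|^\ell\|T\|_\star\quad\text{for all }A\in\mathbb R^{d\times d}.$$
The operator, Euclidean and Schatten norms are examples. For $q\in C^\ell$ let
$$[q]=\sup_{\theta\ne\zeta}\frac{\|\nabla^\ell q(\theta)-\nabla^\ell q(\zeta)\|_\star}{\|\theta-\zeta\|^\alpha}.$$
Zhu's smoothness is the case $\ell=3$, $\alpha=1$ with the Euclidean tensor norm.

For a smoothness bound $L>0$ and a noise level $\sigma>0$, the query scale and the error scale are
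$$s_n=\Big(\frac{2\sigma^2\log\log n}{L^2n}\Big)^{\gamma},\qquad r_n=Ls_n^{\beta-1}=L^{1/\beta}\Big(\frac{2\sigma^2\log\log n}{n}\Big)^{\tau/2}.$$

A *design* is a probability measure $\nu$ on $\mathbb R^d$. Let $\pi_\nu$ be the law of $U^{-\gamma}Z$, where $Z\sim\nu$ and $U$ is independent and uniform on $(0,1)$. Put $\|q\|_\nu^2=\int q^2\,d\pi_\nu$. For $\circ\in\{2,\infty\}$ and a matrix $H\succ0$, define
$$\mathsf C_\circ(H)=\inf_\nu\ \sup\big\{\|H^{-1}\nabla q(0)\|_\circ:\ [q]\le1,\ \|q\|_\nu\le1\big\}.\tag{3}$$

The intuition is as follows. If the $k$th query is near $\theta^*+s_kZ_k$ with $Z_k\sim\nu$, then the first $n$ queries, viewed at scale $s_n$, follow $\pi_\nu$. Adding $Ls_n^\beta q((\cdot-\theta^*)/s_n)$ to the loss moves the minimizer by about $-r_nH^{-1}\nabla q(0)$. It costs about $\|q\|_\nu^2\log\log n$ in Kullback–Leibler divergence. When $\|q\|_\nu<1$, the noise imitates such a change infinitely often.

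The dimension will enter through
$$D_i=\big\|\,x_1^{\ell-2i}\|x\|^{2i}\big\|_\star,\qquad \Gamma=\min_{\rho\ge1}\ \max_{0\le i\le m}\rho^{\beta-1-2i}D_i.\tag{4}$$

### 2.2 Algorithmic Form

Let $\mathcal H=\{H:\lambda I\preceq H\preceq\kappa\lambda I\}$, where $\lambda>0$ and $\kappa>1$. Set
$$h_k=\Big(\frac{\sigma^2d^2\Gamma^2}{L^2k}\Big)^{\gamma},\qquad c_k=\frac{h_k}{\sqrt d},\qquad \epsilon_k=\frac{Lh_k^{\beta-1}}{\Gamma}=\frac{\sigma d}{h_k\sqrt k}.$$
Let $J$ equal $j\in\{1,\dots,m+1\}$ with probability $\binom{m+1}{j}/(2^{m+1}-1)$, and put $\chi=(-1)^{J+1}(2^{m+1}-1)$. This pair randomizes Richardson extrapolation.

**Algorithm 1 (extrapolated Stein–Newton recursion).** Start from $\hat\theta_{k_0}=0$ and $\bar H_{k_0}=\lambda I$. For $k\ge k_0$:

1. Draw $u_k\sim\mathrm N(0,I)$ and an independent copy $(J_k,\chi_k)$ of $(J,\chi)$.
2. Query $\hat\theta_k$ and $\hat\theta_k\pm c_k\sqrt{J_k}\,u_k$, obtaining $F_k$ and $F_k^\pm$. Form
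$$\hat g_k=\chi_k\frac{F_k^+-F_k^-}{2c_k\sqrt{J_k}}\,u_k,\qquad \hat H_k=\frac{F_k^++F_k^--2F_k}{2c_k^2J_k}\,(u_ku_k^T-I).$$
3. Let $B_k$ be $\bar H_k$ with its eigenvalues clipped to $[\lambda,\kappa\lambda]$. Apply (2) with $a_k=a/k$, and set $\bar H_{k+1}=(k\bar H_k+\hat H_k)/(k+1)$.

To reach the optimal constant we replace the Gaussian design. A *plan* is a design $\nu$ together with a continuous, compactly supported map $\varphi:\mathbb R^d\to\mathbb R^M$ such that:

- the components of $\varphi$ are orthonormal in $L^2(\pi_\nu)$;
- $p(q)=\|\int\varphi q\,d\pi_\nu\|$ is positive on nonzero polynomials of degree at most $\ell$.

The plan is *$\delta$-optimal for $H$* if, for all $q$,
$$\|H^{-1}\nabla q(0)\|_\circ\le(1+\delta)\,\mathsf C_\circ(H)\max\{[q],p(q)\}.$$

Given $\delta\in(0,1)$, choose $\eta>0$ so that
$$\|H^{-1}x\|_\circ\le(1+\delta)\|H'^{-1}x\|_\circ\quad\text{for all $x$ and all }H,H'\in\mathcal H\text{ with }\|H-H'\|\le2\eta.\tag{5}$$
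Fix a finite $\eta$-net of $\mathcal H$, and a $\delta$-optimal plan for each net point.

**Algorithm 2 (Newton step with an optimal design).**

1. *Pilot.* On a deterministic schedule, give order $n/\log n$ of the first $n$ queries, including the first three, to Algorithm 1 with $a=4\kappa$. Let $\check\theta_n$ and $\check B_n$ be its iterate and clipped Hessian after $n$ queries in total.
2. *Plan.* Keep the current net point while it is within $2\eta$ of $\check B_n$. Otherwise move to a nearest net point. Let $(\nu,\varphi)$ be its plan.
3. *Main queries.* At every other time $k$, draw $Z_k\sim\nu$ and query $x_k=\check\theta_k+s_kZ_k$. Call the response $Y_k$.
4. *Report.* At the times $n=\lceil e^{j/\log j}\rceil$, $j\ge3$, put $y_{n,k}=(x_k-\check\theta_n)/s_n$ and
$$\mathcal K_n=\Big\{\check B_n^{-1}\nabla q(0):\ [q]\le1,\ \Big\|\frac1n\sum_{\text{main }k\le n}\varphi(y_{n,k})\Big(\frac{Y_k}{Ls_n^\beta}-q(y_{n,k})\Big)\Big\|\le1+\delta\Big\}.$$
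Report $\tilde\theta_n=\check\theta_n-r_n\operatorname{cen}(\mathcal K_n)$, and keep this value until the next such time.

Here $\operatorname{cen}$ is the coordinatewise midrange if $\circ=\infty$, and the center of the smallest enclosing ball if $\circ=2$. It is $0$ for an empty or unbounded set.

### 2.3 Implementation Aspects

**Required knowledge.** Both algorithms use the smoothness class, $\sigma$, $\lambda$ and $\kappa$. Neither uses $H^*$.

**Computation.** Algorithm 1 has the per-iteration cost of Zhu's recursion. For $\circ=\infty$, each report of Algorithm 2 solves $2d$ convex programs over a function space. We claim only query efficiency for it.

### 2.4 Notation Conventions

**Norms and constants.** $\|\cdot\|$ is the Euclidean or spectral norm. The constant $C$ depends only on $\ell$, as do the constants in $\asymp$ unless stated otherwise. The constant $K$, and those in $O(\cdot)$, may depend on any fixed quantity. In almost-sure (a.s.) bounds they may be random.

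**Probability and smoothing.** $\mathbb E_k$ conditions on the history before iteration $k$, and $e_k=\hat\theta_k-\theta^*$. With $u\sim\mathrm N(0,I)$, put $\mathsf S_cq(\theta)=\mathbb E\,q(\theta+cu)$ and $\mathsf R_c=(\mathrm{Id}-\mathsf S_c)^{m+1}$.

## 3 Convergence Theory

### 3.1 Model Assumptions

**A.1 (Smoothness).** $f\in C^\ell$ and $[f]\le L$.

**A.2 (Curvature).** $H(\theta)\in\mathcal H$ for all $\theta$.

**A.3 (Noise).** The $\omega$'s are i.i.d. and $\operatorname{Var}F(\theta,\omega)\le\sigma^2$ for all $\theta$. For some $\delta_0>0$, $\sup_\theta\mathbb E|F(\theta,\omega)-f(\theta)|^{2+\delta_0}<\infty$.

**A.4 (Stepsizes).** $a>0$, $\kappa\lambda h_{k_0}^2\le\sigma$, and $k_0\ge C_0(1+a)d\kappa^3$ for a sufficiently large $C_0=C_0(\ell)$.

**Comments on assumptions.** A.2 is standard in the minimax literature. It replaces the conditions that Zhu (2021) places on the iterates, and is not implied by them. A.3 asks for slightly more than two moments. A.4 is a choice of starting index. We write $\mathcal F$ for the class of losses satisfying A.1, A.2 and $\|\theta^*\|\le1$.

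### 3.2 Bias and Approximation

**Lemma 1 (Bias/Variance).** For all $q$ with $[q]<\infty$, all $\theta$ and all $c>0$,
$$\|\nabla\mathsf R_cq(\theta)\|\le C\,[q]\,(c\sqrt d)^{\beta-1}/\Gamma .$$
Under A.1–A.4, $\mathbb E_k\hat g_k=g(\hat\theta_k)-\nabla\mathsf R_{c_k}f(\hat\theta_k)$ and $\mathbb E_k\|\hat g_k\|^2\le C\big(k\epsilon_k^2+d\|g(\hat\theta_k)\|^2\big)$.

**Lemma 2 (Existence of Plans).** For every $H\succ0$ and $\delta>0$ there is a $\delta$-optimal plan.

### 3.3 Almost Sure Convergence

**Theorem 1 (Strong Convergence of Parameter and Hessian).** Under A.1–A.4, Algorithm 1 satisfies $\hat\theta_k\to\theta^*$ and $B_k\to H^*$ a.s.

If $a=4\kappa$, then a.s. $\|e_k\|=O(k^{-s})$ for every $s<\tau/2$, and $\|B_k-H^*\|=O(k^{-s'})$ for some $s'>0$. In that case also
$$\mathbb E\|e_{k+1}\|^2\le C\kappa^3\epsilon_k^2/\lambda^2+C\kappa(k_0/k)^2\|\theta^*\|^2.\tag{6}$$

### 3.4 Rate of Convergence

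**Theorem 2 (Asymptotic Normality).** Assume A.1–A.4 and $a>\tau/2$. Suppose that $\operatorname{Var}F(\theta,\omega)\to\sigma_*^2$ as $\theta\to\theta^*$. Then there is a bounded deterministic sequence $\mu_k$ such that
$$k^{\tau/2}(\hat\theta_k-\theta^*)-\mu_k\ \xrightarrow{\ \mathrm{dist.}\ }\ \mathrm N\Big(0,\ \frac{a^2\sigma_*^2\,\mathbb E(\chi^2/J)}{2c_1^2(2a-\tau)}\,(H^*)^{-2}\Big).$$
If $f$ is $C^{\ell+1}$ near $\theta^*$, then $\mu_k\to0$.

**Theorem 3 (Exact Almost-Sure Rate).**

i) Under A.1–A.4, Algorithm 2 satisfies a.s.
$$\limsup_n\frac{\|\tilde\theta_n-\theta^*\|_\circ}{r_n}\le(1+\delta)^4\,\mathsf J_\circ\,\mathsf C_\circ(H^*),\qquad \mathsf J_\infty=1,\quad \mathsf J_2=\sqrt{\tfrac{2d}{d+1}}.$$

ii) For $\circ=2$ there is a single plan such that, if Algorithm 2 uses it throughout, this limit superior is a.s. at most $(1+\delta)^3\,2^{\gamma}\,\mathsf C_2(I)/\lambda_{\min}(H^*)$.

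iii) Let the noise be additive and $\mathrm N(0,\sigma^2)$. Fix $H\succ0$, $\eta>0$ and $0<w<\mathsf C_\circ(H)$. For every algorithm there is a fixed loss $f$ such that
$$\limsup_n\frac{\|\tilde\theta_n-\theta^*\|_\circ}{r_n}\ge w\quad\text{a.s.}$$
This loss satisfies A.1, $\sup_\theta\|\nabla^2f(\theta)-H\|\le\eta$ and $\|\theta^*\|\le1$. It equals $\theta^TH\theta/2$ outside the unit ball.

Write $\mathcal E_\circ(\mathcal A,f)$ for the essential supremum of this limit superior for algorithm $\mathcal A$ under Gaussian noise. By (5), $\mathsf C_\circ$ is continuous. Theorem 3 therefore gives
$$\inf_{\mathcal A}\sup_{f\in\mathcal F}\frac{\mathcal E_\infty(\mathcal A,f)}{\mathsf C_\infty(H^*)}=1,\qquad\quad \frac{\mathsf C_2(I)}{\lambda}\le\inf_{\mathcal A}\sup_{f\in\mathcal F}\mathcal E_2(\mathcal A,f)\le2^{\gamma}\,\frac{\mathsf C_2(I)}{\lambda}.\tag{7}$$
Under Zhu's smoothness, $2^\gamma=2^{1/8}<1.091$.

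**Theorem 4 (Dimension Dependence).** For every tensor norm:

i) $\mathsf C_\infty(I)\asymp\mathsf C_2(I)\asymp\Gamma^{-1/\beta}d^{\tau/2}$.

ii) Let $\kappa\ge2$ and let the noise be $\mathrm N(0,\sigma^2)$. For all sufficiently large $n$, with constants depending only on $\ell$ and $\kappa$,
$$\inf_{\mathcal A}\sup_{f\in\mathcal F}\mathbb E\|\tilde\theta_n-\theta^*\|^2\asymp\frac{\epsilon_n^2}{\lambda^2}=\frac1{\lambda^2}\Big(\frac L\Gamma\Big)^{2/\beta}\Big(\frac{\sigma^2d^2}{n}\Big)^{\tau}.$$
Algorithm 1 attains this rate.

### 3.5 Comparison with Earlier Results

| | Smoothness | Criterion | Optimality |
|---|---|---|---|
| Zhu (2021) | $\beta=4$, Euclidean | normal limit at $n^{-1/3}$ | no lower bound |
| Loginov et al. (2026) | $\beta>2$, two norms | expectation | up to constants |
| Hong et al. (2026) | $\beta=3$, Euclidean | expectation, each $H^*$ | up to constants |
| Theorem 3 | $\beta>2$, all tensor norms | almost sure, each $H^*$ | exact constant (maximum norm) |
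| Theorem 4 | $\beta>2$, all tensor norms | expectation | up to constants |

Loginov et al. (2026) also treat small budgets and biased noise, which we do not.

## 4 Worked Examples

### 4.1 Three Tensor Norms

For the operator norm, $D_i=1$ and $\Gamma=1$.

For the Euclidean norm, $D_i\asymp d^{i/2}$. The upper bound holds because symmetrization is an orthogonal projection. For the lower bound, each trace increases the norm by a factor of at most $\sqrt d$, while $\Delta^i(x_1^{\ell-2i}\|x\|^{2i})\ge d^i$ at the first basis vector. Hence $\Gamma\asymp d^{(\ell-1)/4}$ for odd $\ell$ (take $\rho=1$), and $\Gamma\asymp d^{(\beta-1)/4}$ for even $\ell$ (take $\rho=d^{1/4}$). These are the exponents of Loginov et al. (2026).

For $\ell=2$ and the Schatten-$p$ norm, $D_1=d^{1/p}$ and $\Gamma=d^{(\beta-1)/(2p)}$.

| Smoothness ($L=\sigma=\lambda=1$) | Mean-square rate | Order of $\mathsf C_\circ(I)$ |
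|---|---|---|
| operator norm | $(d^2/n)^\tau$ (known) | $d^{\tau/2}$ |
| Zhu's | $d^{5/4}n^{-3/4}$ (known) | $d^{1/4}$ |
| Schatten-$p$, $2<\beta\le3$ | $(d^{2-1/p}/n)^\tau$ (known for $p=2,\infty$) | $d^{(1-1/p)\tau/2}$ |

The last column has a milder dependence on $d$ than the root-mean-square error. It describes a limit at fixed $d$, in which $\log\log n$ eventually exceeds $d$.

### 4.2 One Dimension

For $d=1$ and $\beta=4$ we show that
$$1.080<\mathsf C_\circ(1)<1.119.$$

Kolmogorov's (1939) inequality states that $|q'(0)|\le\mathsf K\,[q]^{1/4}\|q\|_\infty^{3/4}$ with $\mathsf K=(512/375)^{1/4}$. Equality holds for an Euler spline with $[q]=\|q\|_\infty=1$. This spline is feasible in (3) for every $\nu$, so $\mathsf C_\circ(1)\ge\mathsf K>1.080$.

For the upper bound, the inequality gives $|q'(0)|\le\mathsf K(\frac14[q]+\frac34\|q\|_\infty)$. By the Hahn–Banach and Riesz theorems, there is a probability measure $\mu$ such that this bound holds on $C_c^\infty$ with $\|q\|_{L^2(\mu)}$ in place of $\|q\|_\infty$.

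Let $\nu$ be $\mu$ dilated by $c$. Apply the bound to $q(ct^{-1/8}\,\cdot)$, divide by $ct^{-1/8}$, and integrate over $t\in(0,1)$. By Cauchy–Schwarz, every feasible $q\in C_c^\infty$ satisfies
$$|q'(0)|\le\mathsf K\Big(\tfrac14\cdot\tfrac85\,c^3+\tfrac34\sqrt{4/5}\,c^{-1}\Big).$$
Step 1 in the proof of Theorem 3(iii) shows that such $q$ suffice. Minimizing over $c$ gives $\mathsf C_\circ(1)\le(8/5)^{1/4}(4/5)^{3/8}\,\mathsf K<1.119$.

## 5 Summary and Concluding Remarks

The design problem (3) determines the best almost-sure accuracy in (1). The Hessian estimate plays two roles in attaining it: it selects the design and it scales the final step.

Three questions remain open here: (i) closing the Euclidean gap in (7) for $d\ge2$; (ii) evaluating (3) in closed form; and (iii) attaining the constant with an inexpensive recursion.

## Appendix A. Supplementary Proofs

Fix a smooth function $\phi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$.

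### Proof of Lemma 1

*Tensor inequalities.* For unit vectors $v,v_1,v_2,\dots$ we claim that
$$\Big\|\,\|x\|^{2i}\prod_{j\le\ell-2i}v_j^Tx\Big\|_\star\le CD_i,\qquad D_i\le CD_m,\qquad |\Delta^iT(v)|\le\frac{Cd^i\|T\|_\star}{D_i}.\tag{8}$$
The first bound follows from rotation invariance and polarization.

For the other two, note that a normed-space-valued polynomial in $t$ of degree at most $\ell$ has coefficients bounded by $C$ times its supremum on $[0,1]$. Rescaling $x_1$ by $\sqrt{1+t}$ shows that $x_1^{\ell-2m}(\|x\|^2+tx_1^2)^m$ has norm at most $CD_m$. Its coefficient of $t^{m-i}$ gives the second bound.

Next let $G$ be a $d\times d$ matrix with i.i.d. $\mathrm N(0,1/d)$ entries, so that $\mathbb E\|G\|^\ell\le C$. Since $Gx\sim\mathrm N(0,\|x\|^2I/d)$,
$$\mathbb E\,T(tx_1v+Gx)=\sum_{i=0}^m\frac{t^{\ell-2i}\,\Delta^iT(v)}{(2d)^i\,i!}\,x_1^{\ell-2i}\|x\|^{2i}.$$
The left side has norm at most $C\|T\|_\star$ for $t\in[0,1]$. Extracting coefficients gives the third bound.

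*Bias.* We may assume $[q]\le1$. Put $h=c\sqrt d$ and $R=\mathsf R_cq$. By (8), $\partial_v^{\ell-2i}\Delta^iq$ is $\alpha$-Hölder with constant $Cd^i/D_i$. Use the identity $\mathrm{Id}-\mathsf S_c=-\frac12\int_0^{c^2}\mathsf S_{\sqrt t}\,\Delta\,dt$ for $i$ of the $m+1$ factors of $\mathsf R_c$. This shows that
$$\partial_v^{\ell-2i}R\ \text{ is $\alpha$-Hölder with constant }Ch^{2i}/D_i.\tag{9}$$
At least one factor $\mathrm{Id}-\mathsf S_c$ remains, and $\mathbb E\|cu\|^\alpha\le h^\alpha$. So we also have $|\partial_v^{\ell-2i}R|\le Ch^{2i+\alpha}/D_i$.

If $\ell$ is odd, take $i=m$ in this last bound and use $\Gamma\le\max_iD_i\le CD_m$.

If $\ell$ is even, fix $i<m$ and $\rho\ge1$. Approximate $\partial_vR(\theta)$ by the finite difference with step $h/\rho$ that is exact on polynomials of degree $\ell-2i$. Its weights sum to zero, so (9) with index $m$ bounds its size. Taylor's theorem and (9) with index $i$ bound its error. With $G_i(\rho)=\rho^{\beta-1-2i}D_i$, we obtain
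$$|\partial_vR(\theta)|\le Ch^{\beta-1}\big(G_m(\rho)^{-1}+G_i(\rho)^{-1}\big).$$
Choose $i$ to attain $G_<(\rho)=\max_{i<m}G_i(\rho)$. The function $G_<$ increases to infinity, and $G_m$ is nonincreasing. If $G_<(1)\ge G_m(1)$, take $\rho=1$: both values are at least $D_m\ge\Gamma/C$. Otherwise take the $\rho>1$ at which they are equal: by (4) their common value is at least $\Gamma$. The bias bound follows.

*Moments.* Since $\mathsf S_c^j=\mathsf S_{c\sqrt j}$, Stein's identity and the binomial theorem give
$$\mathbb E\big[\chi\,q(\theta+c\sqrt J\,u)\,u/(c\sqrt J)\big]=\nabla q(\theta)-\nabla\mathsf R_cq(\theta).\tag{10}$$
This yields the mean of $\hat g_k$. By A.2, $|f(\theta+z)-f(\theta-z)|\le2|g(\theta)^Tz|+\kappa\lambda\|z\|^2$. Therefore
$$\mathbb E_k\|\hat g_k\|^2\le C\big(d^2h_k^{-2}(\sigma^2+\kappa^2\lambda^2h_k^4)+d\|g(\hat\theta_k)\|^2\big),$$
and A.4 completes the proof. ∎

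### Proof of Lemma 2

We use $0<\mathsf C_\circ(H)<\infty$. This follows from Theorem 4(i), whose proof relies only on Lemma 1 and its proof.

*A compactness principle.* Let $p_j$ and $p$ be seminorms, possibly infinite, with two properties:

- $p$ is positive on nonzero polynomials of degree at most $\ell$;
- $p(q)\le\liminf p_j(q_j)$ along any subsequence on which $q_j\to q$ locally uniformly.

Suppose that $[q_j]$ and $p_j(q_j)$ are bounded. Then the degree-$\ell$ Taylor polynomials of $q_j$ at $0$ are bounded. Otherwise, dividing by their size and passing to a subsequence would produce a nonzero polynomial with $p=0$. By Arzelà–Ascoli, a subsequence of $q_j$ converges in $C^\ell$ on compact sets, and $[\cdot]$ is lower semicontinuous along it. Consequently
$$\limsup_jW(p_j)\le W(p),\qquad W(p):=\sup\{\|H^{-1}\nabla q(0)\|_\circ:\ \Theta([q],p(q))\le1\}.\tag{11}$$
Here $\Theta$ is the maximum of its two arguments. The same proof applies when $\Theta$ is a weighted Euclidean norm with positive weights.

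*Construction.* Call a design *regular* if it dominates a positive multiple of Lebesgue measure on a ball about $0$. Let $\nu_0$ be uniform on the unit ball. Direct integration shows that $\pi_{\nu_0}$ has density proportional to $\min\{1,\|x\|^{-2\beta-d}\}$.

Replacing $\nu$ by $(1-t)\nu+t\nu_0$ multiplies the supremum in (3) by at most $(1-t)^{-1/2}$. So some regular $\nu$ has $W(\|\cdot\|_\nu)<(1+\delta)\mathsf C_\circ(H)$.

Take a countable family in $C_c(\mathbb R^d)$ such that every element of $C_c$ is a uniform limit of members supported in a common compact set. Orthonormalize it in $L^2(\pi_\nu)$ to get $\varphi_1,\varphi_2,\dots$, and put
$$p_M(q)^2=\sum_{i\le M}\Big(\int\varphi_iq\,d\pi_\nu\Big)^2.$$
For continuous $q$ and every $\psi\in C_c$, we have $|\int\psi q\,d\pi_\nu|\le\|\psi\|_\nu\sup_Mp_M(q)$. Taking $\psi$ to be cutoffs of $q$ gives $\|q\|_\nu\le\sup_Mp_M(q)$. Each $p_M$ is continuous under locally uniform convergence, and $p_M$ increases with $M$. So (11) applies with limit $\|\cdot\|_\nu$.

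For large $M$ we get $W(p_M)\le(1+\delta)\mathsf C_\circ(H)$. For large $M$, $p_M$ is also a norm on the finite-dimensional space of polynomials of degree at most $\ell$. Take $\varphi=(\varphi_1,\dots,\varphi_M)$. ∎

### Proof of Theorem 1

We use the theorem of Robbins and Siegmund (1971). If nonnegative adapted sequences satisfy $\mathbb E_kX_{k+1}\le X_k-X_k'+X_k''$ and $\sum X_k''<\infty$, then a.s. $X_k$ converges and $\sum X_k'<\infty$.

*Parameter.* Put $V_k=f(\hat\theta_k)-f(\theta^*)$, $g=g(\hat\theta_k)$ and $b=\mathbb E_k\hat g_k-g$. By A.2, $2\lambda V_k\le\|g\|^2\le2\kappa\lambda V_k$. Hence
$$g^TB_k^{-1}(g+b)\ge\tfrac12g^TB_k^{-1}g-\tfrac12b^TB_k^{-1}b\ge V_k/\kappa-\|b\|^2/(2\lambda).$$
The second-order term in the expansion of $V_{k+1}$ is at most $\kappa a_k^2\|\hat g_k\|^2/(2\lambda)$. Lemma 1 gives $\|b\|\le C\epsilon_k$, and with A.4 we obtain
$$\mathbb E_kV_{k+1}\le\Big(1-\frac a{2\kappa k}\Big)V_k+\frac{C(a+\kappa a^2)\epsilon_k^2}{\lambda k}.$$
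Since $\epsilon_k^2=\epsilon_1^2k^{-\tau}$, the sequence $V_k$ converges and $\sum V_k/k<\infty$. Thus $V_k\to0$ a.s.

For $a=4\kappa$, the same theorem applies to $k^{2s}V_k$ for each $0<s<\tau/2$, which gives the a.s. rate. For (6), multiply the recursion by $k(k-1)$, take expectations and telescope, noting that $k\epsilon_k^2$ increases.

*Hessian.* By A.1 and A.2, $\|H(\theta)-H^*\|\le K\|\theta-\theta^*\|^\alpha$ for all $\theta$. The second-order Stein identity gives $\mathbb E_k\hat H_k=\mathbb E_kH(\hat\theta_k+c_k\sqrt{J_k}\,u_k)$. So
$$\|\mathbb E_k\hat H_k-H^*\|\le K(\|e_k\|+c_k)^\alpha.$$
Also $\mathbb E_k\|\hat H_k\|^2\le Kc_k^{-4}=O(k^{2/\beta})$. Therefore $\sum_kk^{s'-1}(\hat H_k-\mathbb E_k\hat H_k)$ converges a.s. for $0<s'<1/2-1/\beta$. Kronecker's lemma now yields both claims for $\bar H_k$. They pass to $B_k$ because clipping is the Frobenius projection onto the convex set $\mathcal H$, which contains $H^*$. ∎

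### Proof of Theorem 2

We use the following case of Fabian (1968, Theorem 2.2). Let
$$U_{k+1}=(I-G_k/k)U_k+k^{-(1+\tau)/2}\Phi_kX_k+k^{-1-\tau/2}T_k.$$
Assume that:

- $G_k$ and $\Phi_k$ are predictable, and a.s. $G_k\to aI$ with $a>\tau/2$, $\Phi_k\to\Phi$ and $T_k\to0$;
- the $X_k$ are martingale differences with bounded moments of some order above two;
- their conditional covariances are uniformly bounded and converge a.s. to $\Sigma$.

Then $k^{\tau/2}U_k$ converges in law to $\mathrm N(0,\Phi\Sigma\Phi^T/(2a-\tau))$.

Put $b_k=\nabla\mathsf R_{c_k}f(\theta^*)=O(k^{-\tau/2})$ and $\xi_k=\hat g_k-\mathbb E_k\hat g_k$. Then $\mathbb E_k\hat g_k=\tilde H_ke_k-b_k$, where $\tilde H_k$ averages $\nabla^2(f-\mathsf R_{c_k}f)$ over the segment from $\theta^*$ to $\hat\theta_k$. Since $H(\cdot)$ is bounded and continuous, $\tilde H_k\to H^*$ a.s.

Define $z_{k_0}=0$ and $z_{k+1}=(1-a_k)z_k+a_k(H^*)^{-1}b_k$. Then $\|z_k\|\le Kk^{-a}\sum_{j<k}j^{a-1}\|b_j\|$, so $\mu_k=k^{\tau/2}z_k$ is bounded. With $U_k=e_k-z_k$,
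$$U_{k+1}=(I-a_kB_k^{-1}\tilde H_k)U_k-a_kB_k^{-1}\xi_k+a_k\big[(I-B_k^{-1}\tilde H_k)z_k+(B_k^{-1}-(H^*)^{-1})b_k\big].$$
The bracket is $o(k^{-\tau/2})$ a.s.

Take $X_k=c_k\xi_k\mathbb 1\{\|e_k\|\le1\}$ and $\Phi_k=-(a/c_1)B_k^{-1}$. The omitted part of $\xi_k$ is eventually zero and goes into $T_k$. On $\{\|e_k\|\le1\}$, the noise-free part of $c_k\hat g_k$ is $O(c_k)$ in every conditional $L^p$ norm. So A.3 and dominated convergence verify the hypotheses, with $\Sigma=\frac12\sigma_*^2\,\mathbb E(\chi^2/J)\,I$.

Finally, suppose $f$ is $C^{\ell+1}$ near $\theta^*$, and let $Q$ be its Taylor polynomial of degree $\ell+1\le2m+2$ there. Then $\mathsf R_cQ$ is constant. The remainder $(f-Q)(\theta^*+x)$ is $o(\|x\|^{\ell+1})$ at $0$ and $O(\|x\|^{\ell+1})$ everywhere. By (10) and dominated convergence, $b_k=o(c_k^\ell)=o(k^{-\tau/2})$. Hence $\mu_k\to0$. ∎

### Proof of Theorem 3(i) and (ii)

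Reporting times have consecutive ratios tending to one, so it suffices to consider those $n$.

*Step 1: the design converges.* The pilot never uses the main responses, so we condition on its entire run. Since $\check B_n\to H^*$, the net point changes finitely often. Its final value $H_0$ is within $2\eta$ of $H^*$ and of all late $\check B_n$. Let $(\nu,\varphi)$ be the final plan.

Since $\tau/2>\gamma$, Theorem 1 gives $\check\theta_n-\theta^*=o(s_n)$. Thus for each $t>0$, uniformly over $tn\le k\le n$,
$$y_{n,k}=(1+o(1))(k/n)^{-\gamma}Z_k+o(1).$$
The main queries have density one, and the $Z_k$ are eventually i.i.d. with law $\nu$. By the strong law, the empirical law of $(k/n,Z_k)$ converges weakly a.s. to that of $(U,Z)$. Hence $\pi_n=n^{-1}\sum_{\text{main }k\le n}\delta_{y_{n,k}}$ converges weakly to $\pi_\nu$ a.s.

Put $p_n(q)=\|\int\varphi q\,d\pi_n\|$. Then (11) applies to $p_n$ and the plan's seminorm $p$.

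*Step 2: the true loss is feasible.* Let $q_n(y)=f(\check\theta_n+s_ny)/(Ls_n^\beta)$. Then $[q_n]\le1$ and $\nabla q_n(0)=g(\check\theta_n)/r_n$. For $q=q_n$, the vector in the definition of $\mathcal K_n$ is
$$\Xi_n=\frac{\sum_k\varphi(y_{n,k})\,\varepsilon_k}{\sqrt{2\sigma^2n\log\log n}},\qquad\varepsilon_k=Y_k-f(x_k).$$
Condition also on all the $Z_k$. The $\varepsilon_k$ are then independent and centered. For a unit vector $v$, the weights $v^T\varphi(y_{n,k})$ are bounded, and their squares sum to $n(1+o(1))$.

Truncate the $\varepsilon_k$ at $n^b$, where $1/(2+\delta_0)<b<1/2$. The probability that any term changes is $O(n^{1-b(2+\delta_0)})$, and the mean of the sum changes by $o(\sqrt n)$. Bernstein's inequality gives
$$\mathbb P(v^T\Xi_n>1+\delta/2)\le(\log n)^{-(1+\delta/2)^2+o(1)}+O(n^{1-b(2+\delta_0)}).$$
This is summable along $n=\lceil e^{j/\log j}\rceil$. Borel–Cantelli, applied to a sufficiently fine finite set of directions $v$, gives $\|\Xi_n\|\le1+\delta$ eventually. So $\check B_n^{-1}g(\check\theta_n)/r_n\in\mathcal K_n$ eventually, a.s.

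*Step 3: the Newton step.* By Theorem 1 and the Hölder bound on $H(\cdot)$, there is $s'>0$ with
$$\check\theta_n-\theta^*-\check B_n^{-1}g(\check\theta_n)=O\big(n^{-s'}\|\check\theta_n-\theta^*\|\big)=o(r_n).$$
Therefore
$$\|\tilde\theta_n-\theta^*\|_\circ/r_n\le\sup_{x\in\mathcal K_n}\|x-\operatorname{cen}(\mathcal K_n)\|_\circ+o(1).\tag{12}$$

If $q$ and $q'$ both satisfy the constraints defining $\mathcal K_n$, then $[q-q']\le2$ and $p_n(q-q')\le2(1+\delta)$. By (5), (11) and $\delta$-optimality,
$$\limsup_n\tfrac12\operatorname{diam}_\circ\mathcal K_n\le(1+\delta)^3\,\mathsf C_\circ(H_0)\le(1+\delta)^4\,\mathsf C_\circ(H^*).$$
In the maximum norm, the supremum in (12) equals half the diameter. In the Euclidean norm it is at most $\mathsf J_2$ times half the diameter, by Jung's theorem. This proves (i).

*Step 4: the single plan.* Take a regular $\nu$ whose supremum in (3), for $H=I$ and $\circ=2$, is below $(1+\delta)\mathsf C_2(I)$. Averaging $\nu$ over the orthogonal group does not increase this supremum. Indeed, if $q$ is feasible for the average, then $q\circ O$ is feasible for $\nu$ for some orthogonal $O$. So we may assume that $\nu$ is invariant.

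Apply the Hahn–Banach theorem to $q\mapsto\partial_1q(0)$ and use invariance. We obtain $A_1,A_2>0$ with $A_1+A_2\le(1+\delta)\mathsf C_2(I)$ and
$$\|\nabla q(0)\|\le A_1[q]+A_2\|q\|_\nu.$$
Dilating $\nu$ by $t$ replaces $(A_1,A_2)$ with $(t^{\beta-1}A_1,A_2/t)$. Take $t=2^{-\gamma}$ and keep the same names. Now $w:=\sqrt2A_1+A_2\le(1+\delta)2^\gamma\mathsf C_2(I)$, and Cauchy–Schwarz gives
$$\|\nabla q(0)\|^2\le w\big(A_1[q]^2/\sqrt2+A_2\|q\|_\nu^2\big).$$

Choose $\varphi$ as in Lemma 2, using (11) with this weighted norm as $\Theta$. By Step 1, for large $n$ the last inequality holds with $p_n$ in place of $\|\cdot\|_\nu$ and an extra factor $(1+\delta)^2$.

Let finitely many $q_i$ satisfy the constraints defining $\mathcal K_n$, and let $t_i$ be convex weights. The vectors $\int\varphi q_i\,d\pi_n$ lie in a Euclidean ball of radius $1+\delta$. Hence $\sum_{i,j}t_it_j\,p_n(q_i-q_j)^2\le2(1+\delta)^2$. Together with $[q_i-q_j]\le2$, this gives
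$$\tfrac12\sum_{i,j}t_it_j\|\nabla q_i(0)-\nabla q_j(0)\|^2\le(1+\delta)^4w^2.$$
The squared circumradius of a bounded Euclidean set is the supremum of such sums, because the circumcenter is a convex combination of farthest points of the closure. So $\mathcal K_n$ has radius at most $(1+\delta)^2w/\lambda_{\min}(\check B_n)$, and (12) proves (ii). ∎

### Proof of Theorem 3(iii)

*Step 1: finitely many perturbations defeat every design.* Let $\mathcal D$ be the set of functions in $C_c^\infty$ that equal a polynomial of degree at most $\ell$ near $0$. We claim that for every design $\nu$, some $q\in\mathcal D$ satisfies
$$[q]<1,\qquad\|q\|_\nu<1,\qquad\|H^{-1}\nabla q(0)\|_\circ>w.\tag{13}$$
Apply (3) to $(1-t)\nu+t\nu_0$ with small $t$, and multiply a feasible function of value above $w/(1-t)$ by $1-t$. The result satisfies (13) and $\|q\|_{\nu_0}<\infty$. We modify it three times, preserving (13).

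(a) *Cut off at infinity.* Put $q_R(x)=R^{-\beta}q(Rx)$. By the form of the density of $\pi_{\nu_0}$ and dominated convergence,
$$\int_{\|x\|\le3}q_R^2\,dx=R^{-2\beta-d}\int_{\|y\|\le3R}q^2\,dy\to0\qquad(R\to\infty).$$
Since $[q_R]=[q]$, the compactness principle shows that $q_R\to0$ in $C^\ell$ on this ball. With $\Phi(x)=\phi(\|x\|^2)\in[0,1]$, Leibniz's rule then gives $[\Phi q_R]\le[q]+o(1)$. So $q\,\Phi(\cdot/R)$ satisfies (13) for large $R$.

(b) *Mollify.* Convolution with a narrow smooth probability density does not increase $[q]$. It changes $q$ and $\nabla q$ uniformly little.

(c) *Flatten at zero.* Let $Q$ be the degree-$\ell$ Taylor polynomial of $q$ at $0$, and put $\zeta_t(x)=\phi(t\log\|x\|+1/t)$. This function equals $1$ near $0$, and its support shrinks to $0$ as $t\downarrow0$. It satisfies $\|\nabla^j\zeta_t(x)\|\le Kt\|x\|^{-j}$ for $1\le j\le\ell+1$. Hence $q_t=q-\zeta_t(q-Q)$ belongs to $\mathcal D$, tends to $q$ in $C^\ell$, and satisfies
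$$\nabla^{\ell+1}q_t=(1-\zeta_t)\nabla^{\ell+1}q+O(t)$$
uniformly. If $\alpha=1$, this gives $[q_t]\le[q]+O(t)$. If $\alpha<1$, then $\nabla^\ell(q_t-q)$ tends uniformly to zero with a bounded Lipschitz constant, so $[q_t-q]\to0$. The claim follows.

The claim extends to sub-probability measures by adding mass. These measures form a vaguely compact set. For $q\in\mathcal D$ we have $\|q\|_\nu^2=\int\bar q\,d\nu$, where $\bar q(z)=\int_0^1q(u^{-\gamma}z)^2\,du$ is continuous with compact support. So there are a finite set $\mathcal G=-\mathcal G\subset\mathcal D$ and a $\delta>0$ such that
$$[q]\le1-\delta\ \text{ and }\ \|H^{-1}\nabla q(0)\|_\circ\ge w+\delta\ \text{ on }\mathcal G,\qquad \sup_\nu\min_{q\in\mathcal G}\|q\|_\nu^2\le1-5\delta.$$

*Step 2: every query sequence is uninformative at some time.* We claim that there are an integer $M$ and a finite set $\mathcal T\subset[1,M]$ with the following property. For every integer $N\ge1$ and all points $y_1,y_2,\dots$, some $(q,t)\in\mathcal G\times\mathcal T$ satisfies
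$$I_q(t):=\frac1{tN}\sum_{k\le tN}q(t^\gamma y_k)^2\le1-3\delta.\tag{14}$$

Put $z_k=(k/N)^\gamma y_k$ and $\nu=(\log M)^{-1}\sum_{N<k\le MN}k^{-1}\delta_{z_k}$. This is a sub-probability measure, so some $q\in\mathcal G$ has $\|q\|_\nu^2\le1-5\delta$.

In $\int_1^MI_q(t)\,dt/t$, the terms with $k\le N$ contribute at most $\sup q^2$ in total. For $k>N$, the substitution $u=k/(tN)$ bounds the $k$th term by $\bar q(z_k)/k$. Hence, once $M$ is large,
$$\frac1{\log M}\int_1^MI_q(t)\,\frac{dt}t\le\frac{\sup q^2}{\log M}+1-5\delta<1-4\delta.$$
So $I_q(t)<1-4\delta$ for some $t\in[1,M]$. For $1\le t'\le t$,
$$I_q(t')\le\frac t{t'}\Big(I_q(t)+\sup_y\big|q((t'/t)^\gamma y)^2-q(y)^2\big|\Big).$$
Rounding $t$ down to a fine grid $\mathcal T$, depending only on $\mathcal G$, $M$ and $\delta$, gives (14).

*Step 3: a random loss.* Let $N_j=(j!)^2$, so that $\log\log N_j\sim\log j$. For $j\ge j_0$, draw $(q_j,t_j)$ independently and uniformly from $\mathcal G\times\mathcal T$. Put $b_j=s_{N_j}t_j^{-\gamma}$. Then $b_{j+1}/b_j\to0$, uniformly over the draws.

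Start from $f_{j_0-1}(\theta)=\theta^TH\theta/2$, and define
$$\theta_{j-1}=\arg\min f_{j-1},\qquad \Lambda_j(\theta)=Lb_j^\beta\,q_j\big((\theta-\theta_{j-1})/b_j\big),\qquad f_j=f_{j-1}+\Lambda_j.$$
We may decrease $\eta$, and we then take $j_0$ large. Since $\sum_j\sup\|\nabla^2\Lambda_j\|\le K\sum_jb_j^{\beta-2}\le\eta$, every $f_j$ is strongly convex with Hessian within $\eta$ of $H$. The sum of the $\Lambda_j$ converges in $C^\ell$. Call the limiting loss $f$; its minimizer is $\theta^*=\lim\theta_j$.

Since $\nabla f_j(\theta_{j-1})=Lb_j^{\beta-1}\nabla q_j(0)$, we have $\theta_j-\theta_{j-1}=-Lb_j^{\beta-1}\tilde H^{-1}\nabla q_j(0)$ for some $\tilde H$ within $\eta$ of $H$. The later increments sum to $o(b_j^{\beta-1})$. So, for small $\eta$ and large $j_0$,
$$\big\|\theta^*-\theta_{j-1}+Lb_j^{\beta-1}H^{-1}\nabla q_j(0)\big\|_\circ\le\delta Lb_j^{\beta-1}.\tag{15}$$
For large $j_0$, the point $\theta^*$ and the supports of all the $\Lambda_j$ lie in the unit ball.

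We now check that $[f]\le L$.

- Suppose $\alpha=1$. We have $\|\theta^*-\theta_{j-1}\|=O(b_j^{\beta-1})=o(b_j)$ and $q_j\in\mathcal D$. So $\nabla^{\ell+1}\Lambda_j$ is supported in a shell $K^{-1}b_j\le\|\theta-\theta^*\|\le Kb_j$. These shells are disjoint for large $j_0$. Thus $[f_j]\le L$ for all $j$, and $[f]\le L$.
- Suppose $\alpha<1$. At two points a distance $x$ apart, the Hölder quotient of $\nabla^\ell\Lambda_j$ is at most $L\min\{1-\delta,\,K(x/b_j)^{1-\alpha},\,K(b_j/x)^\alpha\}$. Use the first bound for an index minimizing $|\log(x/b_j)|$. The other terms are dominated by two geometric series, whose total is at most $\delta L$ for large $j_0$.

*Step 4: separating the scales.* Let $\mathbb P$ be the joint law of the draws, the seed and the responses when all queries are answered from $f$. Call the times $MN_{j-1}<k\le MN_j$ *block $j$*, with block $j_0$ starting at $k=1$. Let $\mathbb Q$ be the law when block $j$ is answered from $f_j$ instead.

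Along any query sequence, the squared differences between the response means sum to at most
$$\sum_jMN_j\sup|f-f_j|^2\le K\sum_j\frac{\log j}{j^2}<\infty.$$
This bound is deterministic, so the Gaussian likelihood-ratio martingale is bounded in $L^2(\mathbb Q)$. Hence $\mathbb P\ll\mathbb Q$, and it suffices to prove the almost-sure claim under $\mathbb Q$.

*Step 5: errors occur infinitely often.* Let $\mathcal B_j$ be generated by the seed, the draws up to index $j$, and the responses through block $j$. Under $\mathbb Q$, the pair $(q_j,t_j)$ is independent of $\mathcal B_{j-1}$. The time $n_j=\lfloor t_jN_j\rfloor$ lies in block $j$. Define the event
$$E_j=\Big\{\big\|\tilde\theta_{n_j}-\theta_{j-1}+Lb_j^{\beta-1}H^{-1}\nabla q_j(0)\big\|_\circ\ge(w+\delta)Lb_j^{\beta-1}\Big\}\in\mathcal B_j.$$

Condition on $\mathcal B_{j-1}$, and let $\mathbb Q_0$ be the law of block $j$ when it is answered from $f_{j-1}$. For each $(q,t)$, let $E(q,t)$ be the event that both of the following hold:

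- the inequality defining $E_j$, with $(q,t)$ in place of $(q_j,t_j)$;
- inequality (14), with $N=N_j$ and $y_k=(x_k-\theta_{j-1})/s_{N_j}$.

This event depends only on the first $\lfloor tN_j\rfloor$ responses.

These events cover the sample space. Indeed, Step 2 provides a pair satisfying (14), that inequality is unchanged under $q\mapsto-q$, and $\max_\pm\|x\pm y\|_\circ\ge\|y\|_\circ$. So some pair has $\mathbb Q_0(E(q,t))\ge p_0:=1/(|\mathcal G||\mathcal T|)$.

Fix that pair, and let $\Lambda$ be the corresponding perturbation. Up to time $\lfloor tN_j\rfloor$, the log-likelihood ratio of $f_{j-1}+\Lambda$ against $f_{j-1}$ is $S-V/2$, where
$$S=\sigma^{-2}\sum_k\Lambda(x_k)\varepsilon_k,\qquad V=\sigma^{-2}\sum_k\Lambda(x_k)^2.$$
The sums run over block $j$ up to that time, and $\varepsilon_k$ is the noise under $\mathbb Q_0$.

We always have $V\le K\log j$, so $\mathbb E_{\mathbb Q_0}S^2\le K\log j$. By Chebyshev's inequality, $\mathbb Q_0(S<-\delta\log j)\le p_0/2$ for large $j$. On $E(q,t)$, the definition of $s_{N_j}$ and (14) give, for large $j$,
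$$V/2\le(1-3\delta)\log\log N_j\le(1-2\delta)\log j.$$
The chosen pair is drawn with probability $p_0$. Changing measure, we get for all large $j$
$$\mathbb Q(E_j\mid\mathcal B_{j-1})\ge\tfrac12p_0^2\,j^{-(1-\delta)}.$$

These conditional probabilities have an infinite sum. By Lévy's conditional Borel–Cantelli lemma, infinitely many $E_j$ occur $\mathbb Q$-a.s., and hence $\mathbb P$-a.s. On $E_j$, (15) gives
$$\|\tilde\theta_{n_j}-\theta^*\|_\circ\ge wLb_j^{\beta-1}=(w+o(1))\,r_{n_j}.$$
By Fubini's theorem, almost every sequence of draws defines a fixed loss for which the conclusion holds a.s. ∎

### Proof of Theorem 4

*A localized linear function.* The radial cutoff and the summed information bound below follow Zhang et al. (2026). We add a truncation adapted to the tensor norm.

Let $\psi$ be smooth with $|\psi'|\le1$, with $\psi(t)=t$ on $[-1,1]$, and with $\psi'=0$ outside $[-2,2]$. Let $\rho$ attain the minimum in (4). For a unit vector $v$, put
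$$\Psi_v(\theta)=\rho^{-1}\psi(\rho\,v^T\theta)\,\phi(\|\theta\|^2).$$
The polynomial $\nabla^\ell\Psi_v(\theta)$ is a combination, with coefficients depending only on $\ell$, of the terms
$$\rho^{j-1}\psi^{(j)}(\rho\,v^T\theta)\,\phi^{(i+l)}(\|\theta\|^2)\,(v^Tx)^j(\theta^Tx)^l\|x\|^{2i},\qquad j+l+2i=\ell.$$
Each term vanishes for $\|\theta\|\ge2$. By (8), it has norm at most $C\rho^{j-1}D_i$, and its Lipschitz constant in $\theta$ is at most $C\rho^jD_i$. Its $\alpha$-Hölder constant is therefore at most $C\rho^{j-1+\alpha}D_i\le C\Gamma$. Thus
$$[\Psi_v]\le C\Gamma,\qquad|\Psi_v(\theta)-\Psi_{v'}(\theta)|\le|(v-v')^T\theta|\,\mathbb 1\{\|\theta\|\le2\}.\tag{16}$$
The second bound also holds for $v'=0$, with $\Psi_0=0$. Fix $\delta=\delta(\ell)\in(0,1/4]$ such that $\delta[\Psi_v]\le\Gamma$.

*Part (i).* Let $h=(\Gamma\sqrt d)^{1/\beta}$. Then $h^{\beta-1}/\Gamma=\sqrt d/h=\Gamma^{-1/\beta}d^{\tau/2}$.

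For the lower bound, let $v_i$ be the $i$th basis vector and put $q_i=\delta h^\beta\Gamma^{-1}\Psi_{v_i}(\cdot/h)$. By (16), $[q_i]\le1$ and $\sum_iq_i^2\le4\delta^2d\le d$ everywhere. So for every $\nu$, some $q_i$ is feasible in (3). Hence $\mathsf C_\infty(I)\ge\delta h^{\beta-1}/\Gamma$.

For the upper bound, put $c=h/\sqrt d$ and let $\nu$ be the law of $Z=c\sqrt J\,u$. Let $q$ be feasible and $v$ a unit vector. Apply (10) at scale $ct^{-\gamma}$, where $0<t<1$. Cauchy–Schwarz and Lemma 1 give
$$|\partial_vq(0)|\le Cc^{-1}\big(\mathbb E\,q(t^{-\gamma}Z)^2\big)^{1/2}+Ct^{-\tau/2}h^{\beta-1}/\Gamma.$$
Integrating over $t$ gives $\mathsf C_2(I)\le Ch^{\beta-1}/\Gamma$. Since $\mathsf C_\infty\le\mathsf C_2$, part (i) follows.

*Part (ii).* The upper bound is (6) after $\lfloor n/3\rfloor$ iterations.

For the lower bound, define for $S\in\{\pm1\}^d$
$$f_S(\theta)=\tfrac34\lambda\|\theta\|^2-\delta\epsilon_nh_n\Psi_{S/\sqrt d}(\theta/h_n).$$
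By (16), $[f_S]\le L$. The second term has Hessian $O(\epsilon_n/h_n)=o(1)$, and it is linear on $\|\theta\|\le h_n/\rho$. So for large $n$, $f_S\in\mathcal F$ and its minimizer is $2\delta\epsilon_nS/(3\lambda\sqrt d)$.

Let $S^i$ be $S$ with its $i$th sign reversed. By (16), at every point,
$$\sum_i(f_S-f_{S^i})^2\le16\delta^2\epsilon_n^2h_n^2/d\le\sigma^2d/n.$$
For the laws of the transcript, the chain rule gives $\sum_i\mathrm{KL}(\mathbb P_S\|\mathbb P_{S^i})\le d/2$. By the Pinsker and Jensen inequalities, the total variation distances average at most $1/2$ over $i$.

For uniform $S$, the sign vector of $\tilde\theta_n$ therefore has at least $d/4$ wrong entries in expectation. Each wrong entry costs at least $4\delta^2\epsilon_n^2/(9\lambda^2d)$ in squared error. So the worst-case risk is at least $\delta^2\epsilon_n^2/(9\lambda^2)$. ∎
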